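# When Does ADBSCAN Keep a Cluster in One Piece? A Sharp Threshold for Uniform Data on the Torus

Claude

*Autonomous unpublished manuscript*

***Abstract*—** ADBSCAN saves region queries by skipping the points it has already found, and it joins two queried regions when they share a data point. We ask how much denser the data must be before this rule returns the same answer as DBSCAN. We consider uniform Poisson data with $n$ expected points on a flat torus, with the dimension and MinPts fixed. DBSCAN returns a single cluster once a region holds about $\ln n$ points on average. In every dimension $d\ge2$ we prove that ADBSCAN has a sharp threshold at $F_d\ln n$ points per region, where $F_d$ comes from an extremal problem about unit balls. We solve this problem in the plane, where $F_2\approx27.5$. The factor does not grow with the dimension: $F_d<9$ for all sufficiently large $d$. On the circle, in contrast, the threshold has order $\sqrt n$.

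**Keywords:** Density Based Clustering, Ball Mapper, Random Geometric Graphs, Sharp Thresholds.

## I. INTRODUCTION

The *region* of a point $p$ is the open ball $N_\epsilon(p)$ of radius $\epsilon$. A data point is *core* if its region contains at least MinPts data points. DBSCAN [2] queries the region of every data point. ADBSCAN was introduced in [1] to bring the number of queries close to the number of skeletal points, that is, to the size of a smallest set of core points whose regions cover the cluster.

*Definition 1 (ADBSCAN [1]):* The data points are scanned in some order. A point that has not been removed becomes a *root*, and its region is queried against the whole data set. If the root is core, the returned points are attached to it and removed from the scan. Otherwise it is marked as noise. Two roots are connected if their regions share a data point, and the clusters are the connected components. In [1] the order is uniformly random.

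### A. Motivation

The saving has a cost. Two neighboring data points may lie in the regions of different roots that share nothing, so one DBSCAN cluster can fall apart. In [1] the loss of quality is measured on three data sets. We ask what the loss is when it is measured in data: *by what factor must the density grow before ADBSCAN stops splitting a uniform cluster?*

Throughout, the data set is a Poisson process of intensity $n$ on the torus $\mathbb R^d/\mathbb Z^d$. The numbers $d$ and MinPts are fixed, $n\to\infty$ and $\epsilon\to0$. We put $\lambda=n\epsilon^d$ and write $V_d$ for the volume of the unit ball, so a region holds $\lambda V_d$ points on average. "With high probability" (w.h.p.) means with probability tending to 1.

The answer for DBSCAN is classical. Let $d\ge2$ and $\lambda/\ln n\to\gamma$. If $\gamma V_d>1$, the $\epsilon$-neighborhood graph is w.h.p. connected, and if $\gamma V_d<1$ it w.h.p. has isolated points [4]. In the first case the expected number of non-core points is $n^{1-\gamma V_d+o(1)}\to0$. Hence DBSCAN starts to return the whole data set as one cluster at $\ln n$ points per region.

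### B. Our Contribution

For ADBSCAN, the volume $V_d$ is replaced by the following constant. A set is *separated* if its points are at mutual distances at least 1. The volume of a set $X$ is written $|X|$.

*Definition 2 (Defect):* Split a separated subset of $\mathbb R^d$ into two nonempty color classes $A$ and $B$, whose points we also call roots. Let $U_A$ and $U_B$ be the unions of the open unit balls around the two classes. The *defect* is the set covered by both colors or by neither:
$$D(A,B)=(U_A\cap U_B)\cup\big(\mathbb R^d\setminus(U_A\cup U_B)\big).$$
Let $\kappa_d$ be the infimum of $|D(A,B)|$ over all such pairs with $A$ finite. For $d\ge2$, let $F_d=V_d/\kappa_d$.

We prove four results in the model above.

1. For $d\ge2$, ADBSCAN has a sharp threshold at $F_d\ln n$ points per region. Above it every scanning order succeeds, and below it the random order fails (Theorem 1).
2. For $d=1$, the threshold has order $\sqrt n$ (Theorem 2).
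3. In the plane, $\kappa_2\approx0.1142$ and $F_2\approx27.5$. We give an exact formula, attained by one root inside a ring of twelve (Theorem 3).
4. The factors $F_d$ are bounded over all $d\ge2$, and $\limsup_{d\to\infty}F_d<9$ (Theorem 4).

The last result contrasts with the worst-case number of queries per skeletal point. That number is governed by kissing configurations and is exponential in $d$ (compare [10]).

## II. THRESHOLD OF THE ADBSCAN

We rescale so that $\epsilon=1$. The data then have intensity $\lambda$ on a torus of volume $n/\lambda$. For a pair $(A,B)$, let $f$ and $g$ be the distance functions to $A$ and $B$, and write $D=D(A,B)$.

Take $A=\{0\}$ and complete it by $B$ to a maximal separated set. Then $D\subset N_1(0)$, so $\kappa_d\le V_d$.

**Lemma 1:** *For $d\ge2$ there is $c_d>0$ such that $f(z)=g(z)$ implies $|D\cap N_1(z)|\ge c_d$. In particular $\kappa_d>0$.*

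*Proof:* Put $O=N_1(z)$. If $f(z)\ge2$ then $O\subset D$. Otherwise only the roots within distance 2 of $z$ matter, and there are at most $5^d$ of them. The volume is continuous in their positions, so by compactness it suffices to exclude $|D\cap O|=0$.

Suppose this volume is zero. Then $U_A\cap U_B$ misses $O$, and the closures of $U_A$ and $U_B$ cover $O$. Since $f(z)=g(z)$, both $U_A$ and $U_B$ meet $O$. Two closed balls of different colors can meet in $O$ only at a point of tangency. After these finitely many points are removed, $O$ is split into two nonempty disjoint relatively closed sets. This is impossible for $d\ge2$. ∎

**Lemma 2:** *For $d\ge2$ there is $M=M(d)$ with the following property. For every pair $(A,B)$, finite or not, some ball of radius $M$ meets $D$ in volume at least $\kappa_d$.*

*Proof:* Choose $z$ with $f(z)=g(z)$. We may assume $f(z)<2$, since otherwise $N_1(z)\subset D$. Consider the shells $5j\le\|x-z\|\le5j+3$ for $1\le j\le\lceil V_d/c_d\rceil$.

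If every shell contains roots of both colors, then every shell, being connected, contains a point with $f=g$. The unit balls around these points are disjoint, and Lemma 1 gives total volume at least $V_d\ge\kappa_d$.

Otherwise some shell, with inner radius $r$, contains no root of one color, say $A$. The set $A'=A\cap N_r(z)$ is finite and nonempty. Form $B'$ by adding to $B$ a maximal set of points outside $N_{r+2}(z)$ that keeps $A'\cup B'$ separated.

Every point outside $N_{r+2}(z)$ now lies in $U_{B'}\setminus U_{A'}$. Inside this ball $U_{A'}$ and $U_A$ agree, and the new regions miss $U_{A'}$. Hence $D(A',B')\subset D\cap N_{r+2}(z)$, and the left side has volume at least $\kappa_d$. ∎

**Theorem 1:** *Let $d\ge2$ and $\lambda/\ln n\to\gamma\in(0,\infty)$.*

*(a) If $\gamma\kappa_d>1$, then w.h.p., for all scanning orders simultaneously, ADBSCAN returns the whole data set as one cluster.*

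*(b) If $\gamma\kappa_d<1$ and the order is random, the number of clusters tends to infinity in probability, not counting noise.*

*Proof:* (a) Since $\gamma V_d>1$, w.h.p. all points are core. In any order, the roots are then separated and their regions cover the data.

Suppose there is more than one cluster. Let $A$ be the roots of one cluster and $B$ the remaining roots. Their defect contains no data point. Lift the roots periodically to $\mathbb R^d$. Lemma 2 gives a set without data, of volume at least $\kappa_d$, inside a ball of radius $M$. Its boundary lies in a bounded number of spheres of radius 1 or $M$.

Fix $\kappa'<\kappa_d$ with $\gamma\kappa'>1$, and tile the torus by cubes whose side is bounded below but sufficiently small in terms of $d$ and $\kappa'$. The cubes contained in this set have total volume at least $\kappa'$. There are $O(n)$ unions of cubes of diameter at most $2M$. So the probability that one of them has volume at least $\kappa'$ and no data is $O(ne^{-\lambda\kappa'})\to0$.

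(b) Choose a pair with $A$ finite and $|D|<1/\gamma$, and put $E=D\cap\{f<2\}$. Deleting the roots of $B$ at distance at least 3 from $A$ leaves $E$ unchanged and makes the configuration finite. After a slight dilation all distances exceed 1, and still $|E|<1/\gamma$.

Allow each root to move in a ball of radius $\sigma$, and let $E^+$ be the union of all the resulting sets $E$. For small $\sigma$, all these configurations are separated, $|E^+|<1/\gamma$, and $E^+$ misses the $\sigma$-balls. Let $W$ be a ball containing everything within distance 3 of the configuration.

Generate the random order by independent uniform marks in $[0,1]$. Call a point *early* if its mark is below $1/\lambda$, and *late* otherwise. These form independent Poisson processes of intensities 1 and $\lambda-1$. Consider the event that:

- each $\sigma$-ball contains exactly one early point, and $W$ contains no other early point;
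- each $\sigma$-ball contains at least MinPts late points;
- $E^+$ contains no late point.

Its probability is at least $ce^{-\lambda|E^+|}$ for a constant $c>0$. On this event the early points of $W$ become core roots. Call their two classes $A$ and $B$ again. No data point lies in $U_A\cap U_B$. Any other root lies outside $U_A\cup U_B$ and outside $E^+$, so it is at distance at least 2 from $A$. Thus no root of $A$ is connected to a root outside $A$.

The torus contains $\Omega(n/\lambda)$ disjoint translates of $W$, and their events are independent. The expected number that occur is at least $n^{1-\gamma|E^+|-o(1)}\to\infty$. ∎

### A. The One-Dimensional Case

On the line two regions can abut exactly, so $\kappa_1=0$. The threshold then changes its order.

**Theorem 2:** *Let $d=1$ and $\lambda/\ln n\to\infty$, and let the order be random. W.h.p. ADBSCAN returns one cluster if $\lambda/\sqrt n\to\infty$, and more than one if $\lambda/\sqrt n\to0$.*

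*Proof:* W.h.p. all points are core and every arc of length $1/2$ contains data. Let $x<y$ be consecutive roots that share no data point. The open arc between $x+1$ and $y-1$ has no data, so $|y-x-2|<1/2$.

No root other than $x$ covers a point of $(x,x+\frac12)$, so $x$ precedes all data points of that arc in the scan. Similarly, $y$ precedes all data points of $(y-\frac12,y)$. For given $x,y$, each of these two events has probability at most $2/\lambda$, and the three arcs are disjoint. By the Mecke formula, the expected number of such pairs is at most
$$\frac n\lambda\cdot\lambda^2\Big(\frac2\lambda\Big)^2\int_{\mathbb R}e^{-\lambda|s-2|}\,ds=\frac{8n}{\lambda^2}.$$
This proves the first claim.

For the second, take $\Omega(n/\lambda)$ disjoint arcs of length 10. With probability $\Omega(1/\lambda)$, such an arc has exactly two early points, their regions lie in the arc, their distance is in $(2,2+1/\lambda)$, and there are no data between their regions. Both points are then roots, and no connection crosses the gap. If $n/\lambda^2\to\infty$, this happens w.h.p. in at least two arcs, which splits the circle. ∎

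## III. THE EXACT FACTOR IN THE PLANE

We bound the defect one Voronoi edge at a time.

Let $a,b$ be at distance $2h$, where $h>0.9$. Take a segment of their perpendicular bisector that is seen from $a$ under the angles $t\in I=[-\alpha_1,\alpha_2]\subset(-0.73,0.73)$, measured from $ab$. Let $\Delta$ be the triangle spanned by $a$ and this segment. We call $\Delta$ together with its mirror image in the bisector a *kite*, and define
$$\text{cost}=2|\Delta\setminus N_1(a)|+2|\Delta\cap N_1(b)|.$$
Put $\omega=\alpha_1+\alpha_2$ and $r(t)=h/\cos t$. Let $P$ be the product of the values of $r$ at the two ends of $I$.

**Lemma 3:** *For $0\le\beta\le0.3\,\omega$,*
$$\text{cost}\ \ge\ 4\beta-\omega+P\big(\sin\omega-4\tan\beta\cos^2(\omega/2)\big).\tag{1}$$
*Moreover $\text{cost}\ge\omega^3/16$. If $\alpha_1\le0$ or $\alpha_2\le0$, then $\text{cost}\ge3.5\,\omega^3/16$.*

*Proof:* Assume $\omega>0$. The function $\varphi=1-r^2$ is concave. Write $\varphi_\pm$ for its positive and negative parts. The first term of the cost equals $\int_I\varphi_-$.

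On a ray from $a$ with $r<1$, the points at distance between $2r-1$ and $r$ lie in $N_1(b)$. Since $r>0.9$, we have $r^2-(2r-1)^2\ge\frac{17}{19}(1-r^2)$. Therefore
$$\text{cost}\ge\int_I\varphi_-+\frac{17}{19}\int_I\varphi_+.\tag{2}$$

Let $J$ be the interval of length $2\beta$ concentric with $I$. We claim that
$$\text{cost}\ge\int_J\varphi-\int_{I\setminus J}\varphi.\tag{3}$$

Suppose first that $\varphi\le0$ at both ends of $I$. Then either $\varphi_+=0$, or the segment contains the common chord of the two unit circles. In the latter case, the part of $N_1(b)$ on the side of $a$ lies between the chord and the tangents at its ends. These tangents meet at distance $(1-h^2)/h<h$ from the chord, so that part lies in $\Delta$. In both cases the cost equals $\int_I|\varphi|$, and (3) follows.

Suppose next that $\varphi>0$ at an end $t_0$. Concavity gives $\varphi_+(t_0+s/4)\ge\varphi_+(t_0+s)/4$. The component $I_0$ of $I\setminus J$ at $t_0$ is at least a quarter of $I_0\cup J$, so it carries at least $1/16$ of the integral of $\varphi_+$ over $I_0\cup J$. Hence $\int_{I\setminus J}\varphi_+\ge\frac1{16}\int_I\varphi_+$. The right side of (3) is then at most $\int_I\varphi_-+\frac78\int_I\varphi_+$, and (2) proves the claim.

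Measure the angle $\tau$ from the midpoint of $I$, and write $1/r=p\cos\tau+q\sin\tau$. With $T=\tan(\omega/2)$,
$$\int_{-x}^xr^2\,d\tau=\frac{2\tan x}{p^2-q^2\tan^2x},\qquad P=\frac{1+T^2}{p^2-q^2T^2}.$$
As $\tan\beta\le T$, the right side of (3) is at least $4\beta-\omega+(2T-4\tan\beta)/(p^2-q^2T^2)$. This is (1).

Now let $G(\alpha)=2\arctan(\frac12\tan\alpha)-\alpha$. On $[0,0.73]$ its derivative $3\sin^2\alpha/(4-3\sin^2\alpha)$ is increasing, and it is at least $3\alpha^2/4$ because $\sin^2\alpha\ge\alpha^2-\alpha^4/3$. Since $G(0.73)<0.12$, we get $\alpha^3/4\le G(\alpha)\le0.2\,\alpha$. The upper bound allows $\tan\beta=T/2$ in (1), which gives $\text{cost}\ge2G(\omega/2)\ge\omega^3/16$.

Finally, suppose $\alpha_1\le0$ or $\alpha_2\le0$. Then $\omega<0.73$, and the sides $r_1\le r_2$ of $\Delta$ at $a$ satisfy $r_1\le r_2\cos\omega$. The median from $a$ makes an angle $\psi$ with the shorter side, where
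$$\tan\psi=\frac{r_2\sin\omega}{r_1+r_2\cos\omega}\ge\frac12\tan\omega.$$
The integrals of $r^2$ on the two sides of the median are equal. So $\int_I|\varphi|\ge\psi-(\omega-\psi)\ge G(\omega)\ge\omega^3/4$, and (2) gives the last claim. ∎

**Theorem 3:** *Let $\rho_*\approx1.02558$ be the unique solution in $(1,\sec\frac\pi{12})$ of*
$$4\cos\tfrac\pi{12}\sqrt{1-\rho^2\cos^2\tfrac\pi{12}}+\tfrac12\sqrt{1-\rho^2/4}=\rho\cos^2\tfrac\pi{12}.\tag{4}$$
*Then*
$$\kappa_2=48\arccos\big(\rho_*\cos\tfrac\pi{12}\big)-12\arcsin(\rho_*/2)\approx0.11417,$$
*and so $F_2=\pi/\kappa_2\approx27.5$.*

*Proof:* (Proof by contradiction) Call the displayed value $K$, and suppose that $A$ is finite and $|D|<K$. In particular $|D|<0.115$.

Roots of different colors are more than 1.8 apart, since two unit discs at distance 1.8 overlap in area greater than 0.117. Every point is at distance less than 1.2 from a root, since an uncovered disc of radius 0.2 has area greater than 0.125. So the roots have a Delaunay triangulation with all circumradii below 1.2. Ties are broken arbitrarily, and Voronoi edges of length zero are allowed.

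A triangle with both colors has exactly two edges whose ends differ in color. We call them its *legs*, their common vertex its *apex*, and the third edge its *base*. Let $\theta$ be the apex angle and $\rho$ the circumradius.

To each leg of the triangle assign the angle $\alpha=\pi/2-(\text{the opposite angle})$. The leg has half-length $\rho\cos\alpha>0.9$, so $|\alpha|<\arccos\frac34<0.73$. The two angles $\alpha$ of a triangle add up to $\theta$. The base has length $2\rho\sin\theta\ge1$, so $\theta>\theta_0=\arcsin\frac5{12}$.

The Voronoi edge dual to a leg defines a kite. Its $\alpha_1,\alpha_2$ are the angles assigned to the leg by its two triangles, and $P$ is the product of their circumradii. The kites have disjoint interiors, and the cost of each is the area of $D$ inside it.

There are finitely many two-colored triangles, and they form closed strips glued along legs. Take one strip, with $N$ triangles and mean apex angle $\bar\theta$. Its $N$ kites satisfy $\sum\omega=\sum\theta=N\bar\theta$.

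Direct the legs from $A$ to $B$. Across a triangle the direction turns by $\theta$, in a sense determined by the color of the apex. The legs are transversal to the simple closed polygon through their midpoints, so the total turn is $\pm2\pi$. Hence $N\bar\theta\ge2\pi$.

*Case 1: $\bar\theta\le2\pi/13$.* Then $N\ge13$. We first show that every kite satisfies
$$\text{cost}\ge\frac{59\omega-21}{1600}+0.03\ln P.\tag{5}$$
We have $\omega<1.3$, because $\omega^3/16<0.115$. If $\sin\omega<0.03$, the right side is negative, since $P<1.44$.

Otherwise combine (1) at $\beta=0$, with weight $0.03/\sin\omega$, and the bound $\omega^3/16$, with the remaining weight. For $\omega<1.3$, the inequality $\sin\omega\ge\omega-\omega^3/6$ gives $\omega+\omega^3/16\le(1+\omega^2/3)\sin\omega$. So
$$\text{cost}\ge\frac{\omega^3}{16}+0.03\Big(P-\frac{\omega+\omega^3/16}{\sin\omega}\Big)\ge\frac{\omega^3}{16}-\frac{\omega^2}{100}+0.03\ln P.$$
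This exceeds the right side of (5) by $(2\omega-1)^2(25\omega+21)/1600\ge0$.

By Jensen's inequality, $\sum\ln P=2\sum\ln\rho\ge-2N\ln(2\sin\bar\theta)$. Summing (5) gives
$$|D|\ge N\Big(\frac{59\bar\theta-21}{1600}-0.06\ln(2\sin\bar\theta)\Big).$$
The bracket is decreasing on $(0,2\pi/13]$ and exceeds 0.009 at the right end. So $|D|>0.117$, a contradiction.

*Case 2: $\bar\theta>2\pi/13$, and apexes of both colors occur.* The $A$-end of the leg changes exactly at the triangles with apex in $B$, and vice versa. Around a closed strip an end cannot change exactly once. So at least two triangles turn against the total, and $N\bar\theta\ge2\pi+4\theta_0>8$. By Lemma 3 and convexity,
$$|D|\ge N\bar\theta^3/16>8(2\pi/13)^2/16>0.116,$$
a contradiction.

*Case 3: $\bar\theta>2\pi/13$, and all apexes have one color.* Now $\sum\theta=2\pi$ and $N\le12$. If $N\le11$, or if some $\alpha\le0$, then Lemma 3 and Hölder's inequality give
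$$|D|\ge\frac{(2\pi)^3}{16\,(11+3.5^{-1/2})^2}>0.116.$$
So $N=12$, and the legs cut the kites into 24 pieces with positive angles $\alpha$. Each piece is half of a symmetric kite with $\omega=2\alpha$ and $P=\rho^2$, so it costs at least $\alpha^3/4$. Two more possibilities are excluded by convexity:

- If some $\alpha\le0.04$, then $|D|\ge(2\pi-0.04)^3/(4\cdot23^2)>0.115$.
- If some $\theta\ge\pi/4$, then $|D|\ge(\pi/4)^3/16+(7\pi/4)^3/(4\cdot22^2)>0.116$.

Thus $0.04<\alpha<0.73$ and $\theta_0<\theta<\pi/4$ throughout. Put
$$\beta_*=\arccos(\rho_*\cos\tfrac\pi{12}),\qquad\eta_*=\arcsin(\rho_*/2)-\tfrac\pi6,\qquad w=\frac{\sin\eta_*}{\rho_*}\in(0.014,0.015).$$
With $T=\tan\alpha$, define acute angles $\beta(\alpha)$ and $\eta(\theta)$ by
$$\tan\beta=\frac T2+\frac w4(1+T^2),\qquad\cot\eta=\frac1w-\cot\theta.$$
Then $\eta(\pi/6)=\eta_*$, and equation (4) says exactly that $\beta(\pi/12)=\beta_*$.

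We need two derivative bounds. On $[0.04,0.73]$ we have $S:=\tan\beta\le0.6\,T$ and $T<1$. Hence
$$\beta'=\frac{(1+wT)(1+T^2)}{2(1+S^2)}\ge\frac12,\qquad\frac{d\ln\beta'}{dT}\ge\frac{2T}{1+T^2}-S(1+wT)\ge0.39\,T,$$
so $\beta''\ge0.19\,\alpha$. The inequality $\beta\le0.6\,\alpha$ holds at both ends of the interval, and by convexity it holds throughout.

On $[\theta_0,\pi/4]$ we have $y:=\cot\eta>64$, and
$$\eta''\le\frac{2\csc^2\theta\cot\theta}{y^2}+\frac{2\csc^4\theta}{y^3}<0.01.$$
It follows that $\Psi(\theta)=4\beta(\theta/2)-\theta-\eta(\theta)$ is convex there.

By (1), each of the two pieces belonging to a triangle costs at least
$$2\beta(\alpha)-\alpha-w\rho^2/2.\tag{6}$$

We also count some uncovered area along the Voronoi edge dual to the base. The base is shorter than $2.4\sin\frac\pi4<\sqrt3$, so the opposite angle in the neighboring triangle is below $2\pi/3$. Seen from an end of the base, this Voronoi edge therefore subtends more than $\pi-\frac\pi4-\frac{2\pi}3=\frac\pi{12}$.

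Take the part of it that starts at our circumcenter and subtends the angle $\eta(\theta)<1/64$. Join this part to both ends of the base. The two thin triangles obtained overlap nothing else that we count, and their uncovered area is at least
$$\int_{\pi/2-\theta-\eta}^{\pi/2-\theta}\Big(\frac{\rho^2\sin^2\theta}{\cos^2t}-1\Big)dt=\frac{\rho^2}{\cot\eta+\cot\theta}-\eta=w\rho^2-\eta(\theta).\tag{7}$$

When we add (7) to the two bounds (6), the circumradius cancels. Since $\beta$ is convex, each triangle contributes at least $\Psi(\theta)$. Therefore
$$|D|\ge\sum\Psi(\theta)\ge12\,\Psi(\pi/6)=12\big(4\beta_*-\tfrac\pi6-\eta_*\big)=K,$$
a contradiction. This proves $\kappa_2\ge K$.

*The bound is tight.* Let $A=\{0\}$, and put twelve roots of $B$ at the vertices of a regular polygon at distance $2\rho_*\cos\frac\pi{12}$ from the origin. Its sides have length $\rho_*>1$. Complete $B$ by a maximal set of points of norm at least 2 that keeps the roots separated.

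The defect consists of twelve lenses and twelve small holes, one around each circumcenter. Here $\rho=\rho_*$, $\alpha=\pi/12$ and $\theta=\pi/6$. In each kite $\varphi$ changes sign exactly at $\pm\beta_*$, and the integrand of (7) vanishes exactly at its lower limit. So (6) and (7) are equalities and account for the whole defect, which has area $K$. ∎

## IV. A DIMENSION-FREE BOUND ON THE FACTOR

The planar defect is small because neighboring regions can be almost tangent. In high dimension, separation leaves too few almost tangent regions to cover the neighborhood of a ball. The next lemma shows that the other regions can cover that neighborhood only by entering the ball.

**Lemma 4:** *Let $A$ be finite and $\frac12<h<1$. Put $t=1-2^{-1/d}$, $\delta=(2-2h)t$ and $X=\{1\le f<1+\delta\}$. Then $|D|\ge|X|-\Sigma$, where*
$$\Sigma=V_d\sum\Big((1+\delta)^2-\tfrac14\|a-b\|^2\Big)^{d/2},$$
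*and the sum is over the pairs $(a,b)\in A\times B$ with $2h<\|a-b\|<2+\delta$.*

*Proof:* Assume $|D|<\infty$. Let $O=|U_A\cap U_B|$ and let $H$ be the uncovered volume, so that $|D|=O+H$. The set $Y=\{f<1+\delta\}\cap U_B$ satisfies $|Y|\ge O+|X|-H$.

Let $a(x)$ and $b(x)$ be the nearest roots of the two colors to $x$. They are unique outside a null set. Let $Y_0$ be the part of $Y$ where $\|a(x)-b(x)\|\le2h$. By the parallelogram law, the rest of $Y$ lies in balls around the midpoints of the pairs in the sum, of total volume $\Sigma$.

On $Y_0$ define
$$m(x)=\frac1{2h}\,a(x)+\Big(1-\frac1{2h}\Big)b(x),\qquad\Phi(x)=(1-t)x+t\,m(x).$$
We have $\|m-b\|\le1$ and $\|m-a\|\le2h-1$. So $\|\Phi-b\|<1$ and
$$\|\Phi-a\|<(1-t)(1+\delta)+t(2h-1)\le1.$$
Thus $\Phi(Y_0)\subset U_A\cap U_B$.

Nearest point maps are monotone: $\langle a(x)-a(x'),x-x'\rangle\ge0$, and likewise for $b$. Hence $\langle\Phi(x)-\Phi(x'),x-x'\rangle\ge(1-t)\|x-x'\|^2$, and $\Phi$ is injective. It is piecewise a homothety that halves volumes, so $|Y_0|\le2O$. Altogether $O+|X|-H\le2O+\Sigma$. ∎

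We also use Rankin's bound [5]. For fixed $0<\phi<\pi/2$, a set of directions in $\mathbb R^d$ with pairwise angles at least $\phi$ has at most $\big(1/(\sqrt2\sin\frac\phi2)+o(1)\big)^d$ elements.

**Theorem 4:** *We have $\sup_{d\ge2}F_d<\infty$, and*
$$\limsup_{d\to\infty}F_d\le\frac1{2^{\,2-2\cos(\pi/8)}-1}<9.$$

*Proof:* By Lemma 1 it suffices to prove the second statement. Since $\kappa_d\le V_d$, we need only consider pairs with $A$ finite and $|D|\le V_d$. All estimates below are uniform over these pairs as $d\to\infty$.

For fixed $h$ we have $d\delta\to(2-2h)\ln2$. Put $u=|U_A|/V_d\ge1$. The Brunn–Minkowski inequality gives
$$|X|/V_d\ge(u^{1/d}+\delta)^d-u\ge\max\big\{d\delta\,u^{1-1/d},\ (1+\delta)^d-1\big\}.\tag{8}$$

*Step 1: $A$ has a bounded number of roots.* Fix $h$ with $1-h^2<10^{-4}$. Let $\Pi$ be the number of pairs $(a,b)\in A\times B$ at distance less than 3. For large $d$ we have $\Sigma\le\Pi\cdot100^{-d}V_d$.

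Take such a pair and a point $x\in N_1(a)$. Walk from $x$ to $x+b-a\in N_1(b)$ in $k=\lceil3/\delta\rceil$ equal steps. If the walk leaves $U_A$, its first point outside lies in $X$. If not, its last point lies in $D$. Hence $k$ translates of $(X\cup D)\cap N_4(a)$ cover $N_1(a)$, and this set has volume at least $V_d/k$.

By separation, a point lies in at most $9^d$ of the balls $N_4(a)$, and each $a$ belongs to at most $7^d$ pairs. Therefore $\Pi V_d\le k\cdot63^d(|X|+|D|)$. As $k=O(d)$, this gives $\Sigma=o(|X|+|D|)$.

Lemma 4 now yields $|X|\le2V_d$ for large $d$, and by (8) the ratio $u$ is bounded. Two regions overlap in volume at most $(3/4)^{d/2}V_d$, so any fixed number $j$ of roots cover volume $(j-o(1))V_d$. Hence the number of roots in $A$ is bounded.

*Step 2: the constant.* Now fix any $h$ with $\cos\frac\pi8<h<1$. Split $[2h,2]$ into finitely many intervals $[R,R+\xi]$, and add the interval $[2,2+\xi]$.

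Fix $a\in A$. Two roots whose distances from $a$ lie in $[R,R+\xi]$ are seen from $a$ under an angle $\phi$ with $4(R+\xi)^2\sin^2(\phi/2)\ge1-\xi^2$. By Rankin's bound, all such roots together contribute at most
$$\left(\frac{(R+\xi)\sqrt{2-R^2/2}}{\sqrt{1-\xi^2}}+o(1)\right)^dV_d$$
to $\Sigma$. The function $R\sqrt{2-R^2/2}$ equals 1 at $R=2\cos\frac\pi8$ and decreases from there up to $R=2$. So for small fixed $\xi$ every base is below 1, and Step 1 gives $\Sigma=o(V_d)$.

Lemma 4 and (8) now give $|D|\ge(2^{2-2h}-1-o(1))V_d$. Letting $h$ decrease to $\cos\frac\pi8$ completes the proof. ∎

## V. RELATED WORKS

The closest work falls into four groups.

1. *Density based clustering.* ADBSCAN comes from [1], which bounds the number of region queries and compares the clusters with those of DBSCAN by experiment. It gives no condition under which the two algorithms agree.

2. *Ball Mapper.* For MinPts $=1$, the graph on the roots is the Ball Mapper graph of Dłotko [3], so our theorems also give its connectivity threshold on the torus. Theorem 1(a) covers every maximal $\epsilon$-separated choice of landmarks among the data. The guarantee in [3] compares unions of balls at the radii $\epsilon$ and $2\epsilon$, and does not decide connectivity at the radius used to choose the landmarks. Isolated balls are counted in simulations in [6].

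3. *Weakly connected dominating sets.* When all points are core, the roots form a maximal independent set. ADBSCAN returns one cluster exactly when this set is weakly connected in the sense used in [7]. Algorithms such as [8] construct one independent set with this property. Theorem 1 locates the density at which all maximal independent sets have it.

4. *Random geometric graphs.* The threshold quoted for DBSCAN is due to Penrose [4]. Reducing connectivity to local obstructions, and planting one in many disjoint windows, is a standard method. It is used for nearest neighbor graphs in [9].

In Section III, the general plan of cutting along Voronoi edges and applying convexity follows L. Fejes Tóth [11]. The monotonicity of nearest point maps used in Section IV is a standard fact. We know of no earlier study of the constants $\kappa_d$, and of no earlier sharp threshold for the shared-point rule.

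## VI. CONCLUSIONS AND FUTURE WORKS

For uniform Poisson data on a torus of fixed dimension $d\ge2$, skipping the points already found raises the required density by a constant factor. This factor is about 27.5 in the plane and below 9 in all sufficiently high dimensions. On the circle the required number of points per region rises from order $\ln n$ to order $\sqrt n$.

Three questions remain open. We have not determined $F_d$ for any $d\ge3$, and in particular we do not know whether the plane is the worst case among $d\ge2$. We have not decided whether $F_d$ converges, or whether it stays bounded away from 1. Finally, a cluster with a boundary allows roots to be cut off against that boundary, and its threshold may involve a different constant.
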